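# No Safety in Numbers: The Worst-Case Limit of Haplotype Recovery from Exact Pairwise Allele Counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou et al. proposed releasing the pairwise allele counts of $N$ haplotypes on $L$ SNPs once $N$ exceeds about $\frac12L\log L$, because several cohorts are then likely to share the same counts. We determine how far this rule can be turned into a guarantee for every cohort. The largest number of distinct haplotypes in a cohort that is uniquely determined by its exact counts is
$$\tfrac12L^2\big(\log L+O(\log\log L)\big).$$
The same formula gives the largest number of haplotypes common to all cohorts with given counts. Our construction also imitates any population. For large $L$ and every $N\ge L$, the single and pairwise frequencies of any haplotype distribution are matched within $O(L^{-1/7})$ by a uniquely determined cohort of size $N$, with repeated haplotypes allowed. When $N$ is prime, exact r-squares and single allele counts also determine this cohort. These are worst-case results and make no claim about randomly sampled cohorts. As a by-product, we show that the optimal integer Carathéodory bound for $0/1$ vectors in dimension $D$ is $(\frac12+o(1))D\log D$. Logarithms are to base 2.

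## 1 Introduction

Genome studies often publish how frequently each combination of alleles occurs at each pair of single-nucleotide polymorphisms (SNPs). Wang et al. [15] showed that such aggregates can sometimes be inverted to recover the participants' haplotypes. A data owner therefore needs to know when the aggregates leave real doubt about the underlying cohort.

**Release by sample size.** Zhou et al. [16] approached this question by comparing the number of $N\times L$ haplotype matrices with the number of possible tables of counts. They place a data-set in a *Green zone* when
$$\frac{2(N-1)}{\log(N+1)}>L, \tag{1}$$
with an adjustment for a Markov model of the population. Under this condition they expect the table to have several solutions, with no haplotype common to all of them. Later release systems, such as I-GWAS [14], build on this comparison.

The comparison describes an average, whereas the owner holds one particular cohort. Some cohorts are exceptions. Take the $\binom L2$ haplotypes with exactly two ones. Their counts reveal that $\sum_{\text{rows}}(\text{weight}-2)^2=0$ and that each pair of sites is covered once, which determines the cohort. For $L=200$ it has 19,900 members, while (1) asks for about 1,000.

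This example leaves two questions. How large can the exceptions be? And can they be screened out by unusual frequencies, as this one can?

**Our work.** We answer the first question asymptotically, including the leading constant. The number of distinct haplotypes needed to guarantee a second solution is $(1+o(1))L$ times the threshold in (1). The answer to the second question is negative for any screen that uses only approximate frequencies: uniquely determined cohorts occur near the frequencies of every population.

A table has about $L^2/2$ entries, so linear equations and nonnegativity alone cannot force more than that many distinct haplotypes. The additional factor $\log L$ comes from integrality. We arrange for almost every pairwise count to encode the presence or absence of about $\log L$ haplotypes. The difficulty is to make the same table exclude every other explanation, including those that repeat rows or use haplotypes outside our construction.

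**Contributions.**

- *A sharp worst-case threshold.* We prove asymptotically matching bounds for unique recovery and for the intersection attack (Corollary 1). The example above and the general support bounds of [1, 11] place these quantities between about $\frac12L^2$ and $L^2\log L$.
- *Exceptions near every population.* Our cohorts approximate arbitrary prescribed frequencies (Theorems 2 and 3). For prime $N$, the results extend to exact r-squares released with single allele counts (Corollary 4).
- *A sharp integer Carathéodory bound.* We find the asymptotic maximum size of a non-redundant set of $0/1$ generators (Corollary 3). The bounds recorded in [13] are linear from below and $(1+o(1))D\log D$ from above.

## 2 Backgrounds and Assumptions

### 2.1 Aggregate Data

A haplotype is a vector $z\in\{0,1\}^L$, with the coding of alleles fixed in advance. A cohort is an $N\times L$ matrix $M$ of haplotypes. We ignore the order of rows, and rows may repeat. Put
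$$\phi(z)=\big(1,\ (z_i)_i,\ (z_iz_j)_{i<j}\big),\qquad d(M)=\sum_{z\text{ a row of }M}\phi(z).$$
We call $d(M)$ the *table* of $M$. It lists $N$, the single counts $C_i=\sum z_i$, and the pairwise counts $C_{ij}=\sum z_iz_j$.

The *frequencies* of a matrix, or of a distribution on haplotypes, are the proportions of the $2L^2$ events $\{z_i=a\}$ and $\{z_i=a,\ z_j=b\}$.

### 2.2 Threats

A *solution* of a table is any binary matrix with that table. A matrix is *determined* if it is the only solution of its table. A haplotype is *exposed* if it is a row of every solution. The exposed haplotypes are the output of the intersection attack considered in [16].

### 2.3 Adversary Model

The adversary sees exact statistics. The definitions above range over all binary matrices, so they assume no reference panel and no knowledge of any participant. For our statements about running time only, the adversary also receives a description of the constructed population. This description does not depend on which cohort is drawn from it.

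Throughout, "large $L$" means that $L$ exceeds an absolute constant.

## 3 Case 1: Recovery Threats to Allele Counts

### 3.1 The Problem

Let $U(L)$ be the largest number of distinct rows in a determined matrix with $L$ columns. Let $E(L)$ be the largest number of haplotypes exposed by the table of a matrix with $L$ columns. Both maxima range over all $N$, and $U(L)\le E(L)$.

**Why a general rule is needed.** The owner might prefer to test her own matrix directly. Conjecture 1 of [16] predicts that this is hard. We note that the conjecture follows quickly from a theorem on Latin squares [5].

**Proposition 1.** *Deciding whether a given matrix is determined is coNP-complete.*

All proofs are in the appendices.

### 3.2 When a Second Solution Is Guaranteed

**Theorem 1.** *For large $L$, the table of any matrix has a solution with at most*
$$\tfrac12L^2\big(\log L+\tfrac12\log\log L+2\big)$$
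*distinct rows.*

A cohort with more distinct rows than this is therefore never determined. Moreover, one alternative solution omits all but this many of its haplotypes. The guarantee concerns recovery with certainty and does not rule out statistical identification.

The proof combines the exchange argument of Eisenbrand and Shmonin [7] with the coin-weighing bound of Erdős and Rényi [8]. Our main result is that it cannot be improved to first order.

### 3.3 When Not to Release

Define
$$u(L,\kappa)=\tfrac12L^2\big(\log(L/\kappa)-2\log\log L-8\big).$$

**Theorem 2.** *Let $L$ be large, let $\kappa$ be an integer with $\log L\le\kappa\le L^{1/7}$, and let $\mu$ be any distribution on $\{0,1\}^L$. There is a set $P$ of at least $u(L,\kappa)$ haplotypes with the following properties.*

*(a) Every subset of $P$ is determined.*

*(b) For every $N\ge L$ there is a determined $N\times L$ matrix with rows in $P$ that has $\min(N,|P|)$ distinct rows, and whose frequencies are all within $6/\kappa$ of those of $\mu$.*

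*(c) Every member of $P$ is within Hamming distance $L/\kappa$ of a haplotype in the support of $\mu$.*

*Given a description of the construction of size $\mathrm{poly}(L)$, the row multiplicities of the matrices in (a) and (b) can be computed from their tables in time $\mathrm{poly}(L,\log N)$.*

Taking $\kappa=\lceil\log L\rceil$ and using Theorem 1 gives the threshold.

**Corollary 1.** *For large $L$,*
$$\tfrac12L^2(\log L-3\log\log L-9)\le U(L)\le E(L)\le\tfrac12L^2\big(\log L+\tfrac12\log\log L+2\big).$$

**Partial recovery.** Enrolling more distinct haplotypes eventually creates a second solution. However, the exposed haplotypes can remain exposed.

**Theorem 3.** *Let $L,\kappa,\mu$ be as in Theorem 2, and let*
$$L^2\log L\le N\le 2^{L/(3\kappa\log^2L)}.$$
*There is an $N\times L$ matrix with all rows distinct, and with all frequencies within $6/\kappa$ of those of $\mu$, whose table exposes at least $u(L,\kappa)$ haplotypes.*

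**A consequence for integer cones.** Call $X\subseteq\{0,1\}^D$ *non-redundant* if some vector is a nonnegative integer combination of $X$ but of no proper subset of $X$. Let $\nu(D)$ be the largest size of such a set. This is the function $N(d)$ of [11, 13].

**Corollary 3.** $\nu(D)=\frac12D\big(\log D+O(\log\log D)\big)$.

### 3.4 The Impact of Population Structure

The distribution $\mu$ in Theorem 2 may be the Markov model of [16], a reference panel, or any other population model. For uniform $\mu$ and $\kappa=\lfloor L^{1/7}\rfloor$, we obtain a determined cohort of at least $(\frac37-o(1))L^2\log L$ distinct haplotypes. Every allele in it has frequency $\frac12+o(1)$, and every r-square is $O(L^{-2/7})$. Thus neither rare alleles nor strong linkage is needed.

We may also take $\mu$ to be the empirical distribution of a given cohort.

**Corollary 2.** *For large $L$ and every $N\times L$ matrix $M_0$ with $N\ge L$, there is a determined matrix of the same size whose frequencies are all within $6/\lfloor L^{1/7}\rfloor$ of those of $M_0$.*

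Hence, for $N\ge L$, no rule can certify a second solution from $N$, $L$ and frequencies known only to this accuracy.

## 4 Case 2: Recovery Threats to Test Statistics

Suppose the release consists of $N$, the single counts, and the exact values
$$r_{ij}^2=\frac{(NC_{ij}-C_iC_j)^2}{C_i(N-C_i)C_j(N-C_j)}$$
for all pairs with nonzero denominator. This is the input of the sign recovery problem in [16]. Since squaring discards signs, that paper allows slightly smaller cohorts for this release. In the worst case, squaring gives no first-order gain.

**Corollary 4.** *If $N$ is an odd prime, this release determines the table in polynomial time. Thus Theorems 2(b) and 3 hold for this release when $N$ is prime. With the maxima taken over all $N$, the bounds of Corollary 1 hold for it as well.*

The first assertion is an elementary divisibility argument, in the spirit of the integer constraints of [15] and Appendix D of [16]. The passage from the table to the haplotypes uses our construction.

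## 5 Related Work

Wang et al. [15] demonstrated haplotype recovery experimentally. Zhou et al. [16] formulated the recovery and intersection problems, and derived their hardness results from Chvátal's work on intersection patterns [4]. Reconstruction attacks on marginal tables, such as [9], tolerate noise but recover a sensitive column when the other columns are known. Here the counts are exact and the whole matrix is unknown.

In algebraic statistics, the solutions of a table form a fiber of the binary graph model of $K_L$. Král', Norine and Pangrác [10] used triangulations of surfaces to construct fibers with exactly two elements. Their rows are triangles, and there are $O(L^2)$ of them.

Eisenbrand and Shmonin [7] bounded the support of nonnegative integer solutions. The refinements in [1, 11] give $(1+o(1))D\log D$ for $0/1$ generators. The observation that powers of two, together with a count of the terms, force a large support is standard in this literature [2, 7].

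We use two other established tools. The patterns of Lemma 2 come from Lindström's Möbius-function construction for coin weighing [12]; see also Cantor and Mills [3]. The inequalities $y(y-1)\ge0$ for integer linear forms $y$ are the hypermetric inequalities [6].

In coin weighing, the designer chooses the measurements and each coin has multiplicity zero or one. In our problem the measurements are fixed, and all $2^L$ haplotypes compete with arbitrary multiplicities. Our construction overcomes both differences without losing the leading constant, while matching arbitrary frequencies.

## 6 Conclusion

Table 1 summarizes the results.

**Table 1.** Worst-case results for exact releases and large $L$.

| Question | Answer |
|---|---|
| Most distinct haplotypes in a determined cohort | $(\frac12+o(1))L^2\log L$ |
| Most haplotypes exposed by one table | $(\frac12+o(1))L^2\log L$ |
| Either maximum, for r-squares with single counts | $(\frac12+o(1))L^2\log L$ |
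| Distance in frequencies from any cohort with $N\ge L$ to a determined one | $O(L^{-1/7})$ |

The results are asymptotic, and we have not tried to reduce the very large $L$ that the construction needs. The second-order term in Corollary 1 remains open. Our frequency error is also much larger than the sampling error $N^{-1/2}$, and we do not know how far it can be reduced.

## A Proof of Theorem 1

**Lemma 1.** *For large $D$, $\ \nu(D)\le\frac D2(\log D+\log\log D+\log5)$.*

*Proof.* Let $X$ be non-redundant for the vector $b$, with $n=|X|\ge2$. Every coefficient in a representation of $b$ by $X$ is positive.

Suppose two different subsets of $X$ have the same sum. After removing their intersection, we get disjoint sets $X_1\ne\emptyset$ and $X_2$ with equal sums. Let $a$ be the smallest coefficient on $X_1$. Subtract $a$ from each coefficient on $X_1$ and add $a$ to each coefficient on $X_2$. This represents $b$ by a proper subset of $X$, a contradiction.

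All subset sums are therefore distinct, so the sum of a uniformly random subset has entropy $n$. Each of its $D$ coordinates is integer-valued with variance at most $n/4$.

An integer-valued variable with variance $\sigma^2$ has entropy at most $\frac12\log\big(2\pi e(\sigma^2+\frac1{12})\big)$. This follows by adding independent uniform noise on $[0,1]$ and comparing with a Gaussian. Subadditivity now gives
$$n\le\tfrac D2\log\big(2\pi e(\tfrac n4+\tfrac1{12})\big)\le\tfrac D2\log(5n).$$
The function $n/\log(5n)$ is increasing and exceeds $D/2$ at $n=D\log D$ when $D$ is large. Hence $n<D\log D$. Substituting this on the right proves the lemma. ∎

Now choose a solution of the given table with the fewest distinct rows. The images of these rows under $\phi$ form a non-redundant set in dimension $D=1+L(L+1)/2$. We have $\log D=2\log L-1+o(1)$ and $\log\log D\le\log\log L+1$. By Lemma 1, the number of distinct rows is at most
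$$\tfrac12L^2\big(\log L+\tfrac12\log\log L+\tfrac12\log5+o(1)\big).$$
Since $\frac12\log5<2$, Theorem 1 follows. ∎

## B The Construction

Each haplotype will be a sample from $\mu$ with a few columns overwritten. Two *blocks* of columns carry coin-weighing patterns. *Index columns* name the two patterns, and *label columns* identify the two blocks. *Free columns* are used only for Theorem 3.

### B.1 Parameters and patterns

Let $m$ be the largest integer with $\kappa m^22^m\le L$. Put
$$\ell=2^m,\qquad g=\Big\lfloor\frac L{\kappa\ell}\Big\rfloor-m,\qquad t=\binom\kappa2g^2.$$
We have $m+1\le\log L$, and maximality of $m$ gives $L<2\kappa(m+1)^2\ell$. For large $L$ it follows that
$$m\ge\log(L/\kappa)-2\log\log L-1\ge\tfrac12\log L, \tag{2}$$
$$\frac L{3m^2}<\kappa\ell\le\frac L{m^2},\qquad m^2-m\le g\le3m^2. \tag{3}$$
In particular $\kappa^2g^2/4\le t\le9\kappa^2m^4$. Since $\kappa\le L^{1/7}$, for large $L$ we also have
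$$\kappa t\le L,\qquad t^3\le729\,L^{6/7}m^{12}\le\kappa\ell. \tag{4}$$

An *index* is a pair $(S,j)$ with $\emptyset\ne S\subseteq[m]$ and $0\le j<|S|$. There are $\sum_S|S|=m\ell/2$ indices. For each index, define a pattern $w_{S,j}$ on the subsets $A\subseteq[m]$ by
$$w_{S,j}(A)=\begin{cases}1&\text{if }S\setminus A\text{ is an even-size subset of the }j+1\text{ smallest elements of }S,\\0&\text{otherwise.}\end{cases}$$
For any function $w$ on subsets of $[m]$, write
$$\widehat w(R)=\sum_{A\subseteq R}(-1)^{|R\setminus A|}w(A).$$

**Lemma 2** (after Lindström [12]). *We have $\widehat w_{S,j}(S)=2^j$, and $\widehat w_{S,j}(R)=0$ unless $R\subseteq S$.*

*Proof.* The first sum counts the even-size subsets of a set of size $j+1$. If $r\in R\setminus S$, then $w_{S,j}(A)$ does not depend on whether $r\in A$, so the terms of the second sum cancel in pairs. ∎

### B.2 Columns

There are $\kappa$ *colours*. Each colour $c\in[\kappa]$ receives:

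- $g$ blocks, where block $p$ has one column $(p,A)$ for each $A\subseteq[m]$;
- one index column $(c,S,j)$ for each index $(S,j)$;
- $\ell$ free columns.

This uses $\kappa\ell(g+m/2+1)\le L-\kappa\ell$ columns.

A *type* is a pair $\tau=(p,q)$ of blocks such that the colour of $p$ is smaller than that of $q$. There are $t$ types. Each type receives its own set $J_\tau$ of $t^2$ label columns, taken from the remaining columns. By (4) there is room for them. Any columns still left have no special role.

The *active set* $I_\tau$ consists of the two blocks of $\tau$, together with the index and free columns of their two colours. It has $(m+4)\ell$ columns and contains no label column.

### B.3 Backgrounds

Draw an independent sample $\tilde h_\tau$ from $\mu$ for each type. By Hoeffding's inequality, a given frequency of these $t$ samples differs from that of $\mu$ by more than $1/\kappa$ with probability at most
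$$2\exp(-2t/\kappa^2)\le2\exp(-g^2/2).$$
By (2), (3) and a union bound, we can fix the samples so that all $2L^2$ frequencies are within $1/\kappa$ of those of $\mu$.

**Lemma 3.** *There are haplotypes $h_\tau$, and linear forms $\lambda_\tau$ with integer coefficients supported on $J_\tau$, such that:*

- *$\lambda_\tau(h_\sigma)$ equals 1 if $\sigma=\tau$ and 0 otherwise;*
- *$h_\tau$ is zero on $I_\tau$;*
- *outside $I_\tau$, the haplotypes $h_\tau$ and $\tilde h_\tau$ differ in exactly one column, which lies in $J_\tau$.*

*Proof.* Consider the matrix whose $t$ rows are the samples, and fix $\tau$. The columns in $J_\tau$ have $2^{t^2}$ subsets. Their sums take at most $(t^2+1)^t<2^{t^2}$ values, so two different subsets have the same sum. Their difference gives a nonzero linear form $\lambda_\tau$, with coefficients in $\{0,\pm1\}$, that vanishes on every sample.

Flip one entry of $\tilde h_\tau$ in a column where $\lambda_\tau$ has a nonzero coefficient. Now $\lambda_\tau$ is $\pm1$ on this row and zero on the others. Change its sign if necessary.

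Do this for every type. The changes do not interfere, because the sets $J_\tau$ are disjoint. Finally, set row $\tau$ to zero on $I_\tau$, which changes no label column. ∎

### B.4 The population

Take a type $\tau=(p,q)$ with colours $c<c'$, nonempty sets $S,R\subseteq[m]$, and an integer $e$ with $0\le e\le|S|+|R|-2$. Put
$$j=\min(e,|S|-1),\qquad j'=e-j.$$
As $e$ varies, this produces exactly once each pair of indices $(S,j),(R,j')$ that satisfies
$$j=|S|-1\quad\text{or}\quad j'=0. \tag{5}$$

Define the haplotype $z(\tau,S,R,e)$ by starting from $h_\tau$ and writing:

- the pattern $w_{S,j}$ in block $p$;
- the pattern $w_{R,j'}$ in block $q$;
- ones in the index columns $(c,S,j)$ and $(c',R,j')$.

Let $P$ be the set of these haplotypes. They are distinct, because the forms $\lambda_\sigma$ identify the type and the active index columns identify the other parameters.

Each type has
$$B=\sum_{S,R\ne\emptyset}(|S|+|R|-1)=(\ell-1)(m\ell-\ell+1)$$
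members, and $B-1\ge(m-2)\ell^2$. By (3),
$$\kappa g\ell\ge L-\kappa(m+1)\ell\ge L(1-2/m).$$
Using $\kappa\ge m$ and (2), we obtain
$$|P|-t=t(B-1)\ge\tfrac12L^2\big(1-\tfrac1m\big)\big(1-\tfrac2m\big)^2(m-2)\ge\tfrac12L^2(m-7)\ge u(L,\kappa). \tag{6}$$

Call $z(\tau,[m],[m],2m-2)$ the *filler* of type $\tau$. A *marked filler* is obtained from it by writing any nonzero binary string in the $2\ell$ free columns of $I_\tau$.

A matrix is *admissible* if every row is a member of $P$ or a marked filler, and each member of $P$ other than a filler occurs at most once.

## C Proofs of Theorems 2 and 3

The table determines the sum over all rows of any polynomial of degree at most two. This gives the following principle.

> **(∗)** Suppose $d(M')=d(M)$. If a polynomial of degree at most two vanishes on every row of $M$ and is nonnegative on every row of $M'$, then it vanishes on every row of $M'$.

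### C.1 Excluding all other haplotypes

Define the linear map
$$y(z)=z-\sum_\tau\lambda_\tau(z)\,h_\tau.$$
Its coordinates $y_i$ are linear forms in $z$ with integer coefficients. On a constructed row of type $\tau$ we have $y(z)=z-h_\tau$, which is the part written into $I_\tau$.

**Lemma 4.** *Let $M$ be admissible and $d(M')=d(M)$. Every row of $M'$ is a member of $P$ or a marked filler. If $M$ has no marked fillers, neither does $M'$.*

*Proof.* We apply (∗) in stages. Each polynomial below vanishes on all rows of $M$ by construction. Each is nonnegative on the rows of $M'$, either on all integer vectors or by an earlier stage. Let $z$ be a row of $M'$.

1. Use $\lambda_\tau(\lambda_\tau-1)$ for all $\tau$, and $(1-\sum_\tau\lambda_\tau)^2$. Then exactly one $\lambda_\tau(z)$ equals 1 and the rest are 0. Call this $\tau=(p,q)$ the type of $z$. We have $z=h_\tau+y(z)$.

2. Use $y_i(y_i-1)$ for all columns $i$. Then $y(z)$ is binary.

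3. Use $\lambda_\sigma y_i$ for all types $\sigma$ and all $i\notin I_\sigma$. Then $y(z)$ is supported on $I_\tau$.

4. For each colour $c$, use
$$\Big(\sum_{(S,j)}y_{c,S,j}-\sum_{\sigma\text{ with a block of colour }c}\lambda_\sigma\Big)^2.$$
Then $y(z)$ has exactly one 1 among the index columns of each colour of $\tau$. Write $(S,j)$ for the index at the smaller colour and $(R,j')$ for the index at the larger.

5. For each colour $c$ and each $A\subseteq[m]$, use
$$\Big(\sum_{\text{blocks }b\text{ of colour }c}y_{b,A}-\sum_{(S',i)}w_{S',i}(A)\,y_{c,S',i}\Big)^2.$$
By stage 3, at most one block of each colour is nonzero in $y(z)$. Hence block $p$ carries $w_{S,j}$ and block $q$ carries $w_{R,j'}$.

6. For all colours $c<c'$, use the products $y_{c,S',i}\,y_{c',R',i'}$ with $i<|S'|-1$ and $i'>0$. Then the two indices of $z$ satisfy (5).

7. Use $y_{c,S',i}\,y_f$ for all colours $c$, all free columns $f$, and all indices $(S',i)\ne([m],m-1)$. Then $y(z)$ can be nonzero on a free column only if both indices of $z$ equal $([m],m-1)$.

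Thus $z$ is either $z(\tau,S,R,j+j')$ or a marked filler. If $M$ has no marked fillers, apply (∗) once more to $y_f$ for each free column $f$. ∎

### C.2 Recovering the multiplicities

Fix $k\ge0$, and consider representations $V=\sum_{e=0}^kn_e2^e$ with nonnegative integer coefficients. Call a representation *reduced* if $n_e\le1$ for all $e<k$. Each integer $V\ge0$ has exactly one reduced representation.

Every other representation has a strictly larger value of $\sum_en_e$. Indeed, repeatedly replacing two copies of $2^e$ by one copy of $2^{e+1}$, for $e<k$, lowers this sum and ends at the reduced representation.

For matrices $M,M'$ as in Lemma 4, let $n(\tau,S,R,e)$ and $n'(\tau,S,R,e)$ be the multiplicities of $z(\tau,S,R,e)$. Marked fillers are counted as copies of their filler.

**Lemma 5.** *We have $n'=n$. Given the $h_\tau$ and $\lambda_\tau$, these multiplicities can be computed from the table in time $\mathrm{poly}(L,\log N)$.*

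*Proof.* For a block $p$, regard $y_p$ as the function $A\mapsto y_{p,A}$. For $\tau=(p,q)$ and nonempty $S,R$, define the quadratic polynomials
$$Q_{\tau,S,R}=\widehat y_p(S)\,\widehat y_q(R),\qquad W_{S,R}=\sum_{c<c'}\Big(\sum_jy_{c,S,j}\Big)\Big(\sum_{j'}y_{c',R,j'}\Big).$$

Evaluate them on a row with parameters $(\sigma,S',R',e)$. Marking a filler does not affect their values.

- If $\sigma\ne\tau$, then one of $y_p,y_q$ is zero, so $Q_{\tau,S,R}=0$.
- If $\sigma=\tau$, Lemma 2 gives $Q_{\tau,S,R}=0$ unless $S\subseteq S'$ and $R\subseteq R'$.
- If $(\sigma,S',R')=(\tau,S,R)$, Lemma 2 gives $Q_{\tau,S,R}=2^j2^{j'}=2^e$.
- $W_{S,R}$ equals 1 if $(S',R')=(S,R)$ and 0 otherwise.

We use downward induction on $|S|+|R|$. Fix $(S,R)$, and assume that $n'$ and $n$ agree for all pairs of larger total size. The sums of $Q_{\tau,S,R}$ over $M$ and $M'$ are equal. Cancelling the contributions of the larger pairs leaves, for every $\tau$,
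$$\sum_e2^e\,n'(\tau,S,R,e)=\sum_e2^e\,n(\tau,S,R,e). \tag{7}$$

Since $M$ is admissible, the right side is a reduced representation with $k=|S|+|R|-2$. Hence, for every $\tau$,
$$\sum_en'(\tau,S,R,e)\ge\sum_en(\tau,S,R,e),$$
with equality only if the multiplicities agree for all $e$.

The sums of $W_{S,R}$ over $M$ and $M'$ are also equal. So these inequalities, summed over $\tau$, give an equality. Each of them is therefore an equality, which completes the induction.

The decoder follows the same order. It computes the sum of $Q_{\tau,S,R}$ from the table, subtracts the contributions already known, and reads off the reduced representation in (7). There are polynomially many steps, on integers of polynomial length. ∎

### C.3 Choosing the cohorts

**Theorem 2(a).** The size of $P$ is given by (6). By Lemmas 4 and 5, every admissible matrix without marked fillers is determined and can be decoded in the stated time. This covers every subset of $P$.

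**Theorem 2(c).** A member of type $\tau$ differs from $\tilde h_\tau$ in at most $(m+4)\ell+1\le m^2\ell\le L/\kappa$ columns.

**Theorem 2(b).** Write $N=\sum_\tau N_\tau$ with each $N_\tau\in\{\lfloor N/t\rfloor,\lceil N/t\rceil\}$. If $N\le tB$, choose $N_\tau$ distinct members of each type. Otherwise take all $B$ members of each type, and add $N_\tau-B$ more copies of its filler. The resulting matrix is admissible and has no marked fillers, so it is determined. It has $\min(N,|P|)$ distinct rows.

Fix an event that defines a frequency. Let $F$ be its frequency in the matrix, and let $F_\tau$ be its frequency among the rows of type $\tau$. By (4),
$$\Big|F-\frac1t\sum_\tau F_\tau\Big|\le\sum_\tau\Big|\frac{N_\tau}N-\frac1t\Big|\le\frac tN\le\frac1\kappa.$$

Rows of type $\tau$ agree with $\tilde h_\tau$ outside $I_\tau\cup J_\tau$. A coloured column lies in this set for at most a $2/\kappa$ fraction of the types. A label column lies in it for a fraction $1/t\le2/\kappa$, and any other column never does.

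The event involves at most two columns. Therefore $\frac1t\sum_\tau F_\tau$ is within $4/\kappa$ of its frequency among the samples $\tilde h_\tau$. That frequency is within $1/\kappa$ of its probability under $\mu$. The total error is at most $6/\kappa$. ∎

**Theorem 3.** Since $P$ is determined, Theorem 1 gives $tB=|P|\le L^2\log L\le N$. Choose the $N_\tau$ as above. Take all of $P$, and add $N_\tau-B$ distinct marked fillers of each type $\tau$. There are enough of them, because (3) gives
$$2^{2\ell}-1\ge2^\ell\ge2^{L/(3\kappa\log^2L)}\ge N.$$

The matrix is admissible and its rows are distinct. The frequency estimate above applies unchanged, since marks lie in the active sets. By Lemmas 4 and 5, every solution contains all the members of $P$ other than the fillers. By (6), there are at least $u(L,\kappa)$ of these. ∎

## D Proofs of Corollaries 3 and 4 and Proposition 1

**Proof of Corollary 3.** Lemma 1 gives the upper bound. For the lower bound, take the largest $L$ with $1+L(L+1)/2\le D$. Let $P$ come from Theorem 2 with $\kappa=\lceil\log L\rceil$.

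The set $\phi(P)$ is non-redundant, since a representation of $d(P)$ by a proper subset would be a second solution. Pad its vectors with zeros to dimension $D$. We have $L^2/2=D-O(\sqrt D)$ and $\log L=\frac12\log D+O(1)$. Hence
$$\nu(D)\ge|P|\ge\tfrac12D\big(\log D-O(\log\log D)\big).\qquad∎$$

**Proof of Corollary 4.** If $C_i$ or $C_j$ is $0$ or $N$, the single counts determine $C_{ij}$. Otherwise $r_{ij}^2$ determines $|NC_{ij}-C_iC_j|$, which leaves at most two candidates for $C_{ij}$.

Two different integer candidates $C,C'$ would satisfy $N(C+C')=2C_iC_j$. This is impossible, because the odd prime $N$ divides none of $2$, $C_i$, $C_j$. So an integer square root and a divisibility test recover $C_{ij}$.

For odd prime $N$, the release and the table thus have the same solutions, and Theorems 2(b) and 3 carry over. Choosing a prime $N\ge|P|$ gives the lower bound of Corollary 1. The upper bound holds for every $N$, because each solution of the table has the same r-squares and single counts. ∎

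**Proof of Proposition 1.** A second solution certifies that a matrix is not determined, so the problem is in coNP. Colbourn, Colbourn and Stinson [5] proved that the following problem is NP-complete: given a partial Latin square and one completion, decide whether there is another completion.

For a square of order $n$, use three groups of $n$ SNPs, representing its rows, columns and symbols. For each empty cell, create a haplotype with ones at its row, at its column, and at its symbol in the given completion.

Apply (∗) to $(1-\sum_{i\in G}z_i)^2$ for each of the three groups $G$. Every haplotype in every solution is then a row–column–symbol triple. The pairwise counts say that these triples fill each empty cell once and no other cell. They also say that each row and each column receives precisely its missing symbols. Solutions of the table therefore correspond bijectively to completions of the square. ∎
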